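\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Nonlinear gauges for sequence-function maps: which priors and gauges can convex regularization combine?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A map from biological sequences to a measured phenotype can be split into contributions of subsequences in many ways, and a gauge is a rule that selects one of them. Petti et al.\ proved that a quadratic regularizer can combine any \emph{linear} gauge with any \emph{Gaussian} prior on the map. Here we remove both restrictions and determine exactly which combinations are possible. We show that a strongly convex regularizer with Lipschitz gradient exists if and only if the gauge is Lipschitz and the negative log prior is itself strongly convex with Lipschitz gradient. Our regularizer is an explicit sum of a prior term and a gauge term, and it reproduces the entire function space posterior as well as its mode. In particular, every Gaussian process prior can be combined with the sparse gauge defined by $L_1$ minimization. We then give a necessary and sufficient condition for a gauge and a log-concave prior to arise from any convex regularizer. For Gaussian priors, the condition is that the gauge be continuous and grow at most quadratically. Finally, for each gauge and Gaussian prior we determine exactly how well conditioned the regularizer can be.
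\end{abstract}

\section{Introduction}

High-throughput experiments now measure the activity of very large numbers of DNA, RNA and protein variants. A model fit to such data has two uses. It predicts the activity of variants that were not measured, and it attributes that activity to particular residues and groups of residues. The simplest models suited to the second use assign a weight to every subsequence and add up the weights of the subsequences that are present. There are more subsequences than sequences, so the predictions do not determine the weights. A rule that picks one weight vector for each function is called a \emph{gauge} \cite{posfai}.

A regularizer on the weights affects both uses of the model: it acts as a prior on the function, and it selects a gauge. Petti, Mart\'i-G\'omez, Kinney, Zhou and McCandlish \cite{petti} showed that for quadratic regularizers these two effects can be chosen separately. Let $\Phi$ be the matrix that sends weights to functions. Their main theorem states that, for any Gaussian prior with covariance $K$ and any linear gauge $\Theta$, the matrix
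\begin{equation}\label{eq:petti}
\Lambda=\Phi^TK^{-1}\Phi+B^TB,\qquad \ker B=\Theta,
\end{equation}
yields optimal weights that lie in $\Theta$ and represent the Gaussian process estimate. They also observe that weights drawn from $\mathcal N(0,\Lambda^{-1})$ give functions distributed as $\mathcal N(0,K)$. They leave other kinds of regularization, notably $L_1$, for future work.

Linearity excludes some very natural gauges. Suppose that activity is determined by the presence of a single motif. We would like the gauge to report one nonzero weight, on that motif. No linear gauge does this for every motif, since it would have to contain every coordinate vector of weight space. Choosing the weights of least $L_1$ norm does have this property. However, the usual way to obtain such weights is an $L_1$ penalty, and this gives up the free choice of prior.

Here we determine how far the separation between prior and gauge extends. We allow arbitrary gauges and arbitrary log-concave priors of full support. We keep the requirement that the regularizer be convex, which ensures that regression has no spurious local minima. Without it the question would be trivial, since one could add any penalty that vanishes exactly on the gauge.

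\subsection{Summary of our contributions}
Call a function \emph{well-conditioned} if, like a positive-definite quadratic form, it is strongly convex and has Lipschitz gradient.
\begin{enumerate}
\item A gauge and a prior arise from a well-conditioned regularizer if and only if the gauge is Lipschitz and the prior is well-conditioned (Theorem~\ref{thm:main} of Section~\ref{sec:main}). For all such pairs we give an additive formula that extends \eqref{eq:petti}. It retains both conclusions of \cite{petti}, the one about optimal weights and the one about distributions. The result applies to the sparse gauge (Corollary~\ref{cor:sparse}).

\item We characterize all pairs that arise from some convex regularizer (Theorem~\ref{thm:convex} of Section~\ref{sec:convex}). At this level of generality the prior does restrict the gauge. The prior induced by $L_1$ regularization allows only a finite-dimensional family of gauges, and only affine gauges can be combined with every prior (Corollary~\ref{cor:explicit}).

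\item For every gauge and Gaussian prior we determine exactly which curvature bounds a regularizer can satisfy (Theorem~\ref{thm:sharp} of Section~\ref{sec:sharp}). For linear gauges this identifies an optimally conditioned choice of $B$ in \eqref{eq:petti}, and shows that non-quadratic regularizers cannot do better.
\end{enumerate}
Table~\ref{tab} collects the answers for Gaussian process priors.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Regularizers} & \textbf{Attainable gauges} & \textbf{Source}\\
\hline\hline
Positive-definite quadratic forms & Linear & \cite{petti}\\
\hline
Well-conditioned & Lipschitz & Theorem~\ref{thm:main}\\
\hline
Convex, or $C^\infty$ and convex & Continuous, at most quadratic growth & Corollary~\ref{cor:explicit}\\
\hline
\end{tabular}
\caption{The exact class of gauges that can be combined with a given Gaussian process prior.}
\label{tab}
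\end{table}

\subsection{Related work}
The closest work is \cite{petti}, which builds on the theory of linear gauges due to Posfai et al.\ \cite{posfai}. Computational methods for fixing those gauges are developed in \cite{gaugefixer}. For neural networks, Whittle et al.\ \cite{whittle} lift a function space energy to parameter space by adding the squared distance to a gauge-fixed representative. In our setting that recipe is nonconvex for every non-affine gauge (Remark~\ref{rem:naive}).

A related inverse problem has been studied in control theory. Baes, Diehl and Necoara \cite{baes} showed that continuous feedback laws are solution maps of parametric convex programs, and Hempel, Goulart and Lygeros \cite{hempel} treated piecewise affine laws and linear programs. Those programs may have constraints, and their value functions are not prescribed. Our regularizers are finite everywhere and must induce a given prior, and continuity then no longer suffices. The proof of Theorem~\ref{thm:convex} borrows from \cite{baes} the idea of taking the convex hull of a lifted graph. It borrows from Azagra and Ferrera \cite{af} the idea of summing smooth penalties over countably many separating hyperplanes.

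The gauge term in Theorem~\ref{thm:main} adapts Lieberman's regularized distance \cite{lieberman}, in which a function is smoothed at a scale proportional to the distance being defined. What we add is a version whose sublevel sets in each fiber of $\Phi$ are exact balls. This is what lets us control convexity, modes and marginals at once. The necessity part of Theorem~\ref{thm:main} is a regularity statement for minimizers of a familiar kind; see, e.g., \cite{ross}.

Theorem~\ref{thm:sharp} is an application of the convex extension theorem of Azagra, Le Gruyer and Mudarra \cite{alm}; see Taylor, Hendrickx and Glineur \cite{thg} for finite sets. Such theorems prescribe values and gradients. They do not control marginal distributions, and we do not use them to prove Theorem~\ref{thm:main}.

\subsection{Applicability beyond biological sequences}
Our three theorems use only that $\Phi$ is a surjective linear map with a nontrivial kernel. They therefore hold for any finite overcomplete set of features. This includes additive and pairwise models, once function space is taken to be the span of the features.

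\subsection{Outline}
Section~\ref{sec:prelim} defines gauges, priors and regularizers. Section~\ref{sec:main} proves the main theorem and applies it to the sparse gauge. Section~\ref{sec:convex} treats arbitrary convex regularizers, and Section~\ref{sec:sharp} treats optimal conditioning. Three supporting lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We follow \cite{petti} where possible. Sequences have length $\ell\ge1$ over an alphabet of size $\alpha\ge2$. A subsequence is a pair $(S,s)$, where $S$ is a set of positions and $s$ lists a character for each of them. Put
\[
n=\alpha^\ell,\qquad N=(\alpha+1)^\ell,\qquad m=N-n .
\]
\emph{Function space} $\R^n$ is indexed by sequences, and \emph{weight space} $\R^N$ is indexed by subsequences. The weights $w$ represent the function $\Phi w$, where $\Phi_{x,(S,s)}$ is $1$ if $x$ agrees with $s$ on $S$ and is $0$ otherwise. The matrix $\Phi$ is surjective, and its kernel $G$ is the $m$-dimensional space of \emph{gauge freedoms}. The \emph{fiber} of $f$ is the set $\{w:\Phi w=f\}$, a translate of $G$.

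Data consist of training sequences $X$ and measurements $y$. A subscript $X$ selects the corresponding rows. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $M^+$ for the pseudoinverse of $M$. Thus $\Phi\Phi^+=I$.

\subsection{Gauges}
\begin{definition}
A \emph{gauge} is a set $\Theta\subseteq\R^N$ that meets the fiber of each $f\in\R^n$ in exactly one point, denoted $\theta(f)$. We call $\Theta$ linear, affine, Lipschitz or continuous if the map $\theta$ has that property.
\end{definition}

Our main nonlinear example is the following.

\begin{definition}
In the \emph{sparse gauge}, $\theta(f)$ minimizes $\|w\|_1$ over the fiber of $f$. If there are several minimizers, $\theta(f)$ is the one of least Euclidean norm.
\end{definition}

\subsection{Priors and regularizers}
A \emph{penalty} is a real-valued convex function that tends to infinity with the norm of its argument. Equivalently, it is a real-valued convex function whose set of minimizers is nonempty and bounded \cite[Corollary 8.7.1]{rock}.

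A \emph{prior} is a penalty $J$ on function space, which we identify with the density proportional to $e^{-J/2}$. Every positive log-concave density has this form. The Gaussian process prior with positive-definite kernel $K$ is $J_K(f)=f^TK^{-1}f$. A \emph{regularizer} is a penalty $R$ on weight space. For $\beta>0$, define the nonempty sets
\[
f^{MAP}=\argmin_f\ \|y-f_X\|^2+\beta J(f),\qquad
w^{OPT}=\argmin_w\ \|y-\Phi_Xw\|^2+\beta R(w).
\]
These are the posterior modes under the densities $e^{-J/2}$ and $e^{-R/2}$ when the measurement noise is $\mathcal N(0,\beta I)$.

\begin{definition}
A regularizer $R$ is a \emph{$\Theta$-regularizer} if $w^{OPT}\subseteq\Theta$ for all $X,y,\beta$. It \emph{induces} the prior $J$ if $\Phi w^{OPT}=f^{MAP}$ for all $X,y,\beta$. If both hold, $R$ \emph{realizes} $(\Theta,J)$.
\end{definition}

For $R(w)=w^T\Lambda w$ and $J=J_K$, these are the notions used in \cite{petti}.

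\begin{definition}
Let $0<\mu<L$. A function $F$ is \emph{$(\mu,L)$-conditioned} if $F-\mu\|\cdot\|^2$ and $L\|\cdot\|^2-F$ are convex. It is \emph{well-conditioned} if this holds for some $\mu$ and $L$.
\end{definition}

An equivalent condition is that $F-\mu\|\cdot\|^2$ be convex and differentiable, with $2(L-\mu)$-Lipschitz gradient \cite[Proposition 2.2]{alm}. A quadratic form is $(\mu,L)$-conditioned exactly when its eigenvalues lie in $[\mu,L]$. In particular, every $J_K$ is well-conditioned.

\section{The relationship between well-conditioned regularizers, priors, and Lipschitz gauges}\label{sec:main}

For which gauges and priors is there a regularizer with the same good properties as \eqref{eq:petti}? Our main theorem gives the complete answer.

\begin{theorem}\label{thm:main}
Let $\Theta$ be any gauge and let $J$ be any prior.
\begin{enumerate}
\item[(a)] There is a well-conditioned regularizer that realizes $(\Theta,J)$ if and only if $\Theta$ is Lipschitz and $J$ is well-conditioned.
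\item[(b)] Suppose that $\theta$ is $\gamma$-Lipschitz and $J$ is $(\mu,L)$-conditioned. Let $\xi\sim\mathcal N(0,I_n)$, and let $\rho(w)$ be the unique $r\ge0$ such that
\[
\Big\|\,w-\E\,\theta\Big(\Phi w+\frac{r}{8n\gamma}\,\xi\Big)\Big\|=r .
\]
For every $0<\tau\le\mu/(10n\gamma^2)$, the function
\begin{equation}\label{eq:R}
R(w)=J(\Phi w)+\tau\rho(w)^2
\end{equation}
is a well-conditioned regularizer that realizes $(\Theta,J)$.
\item[(c)] Give $w$ the density proportional to $e^{-R/2}$, with $R$ as in \eqref{eq:R}. Then $\Phi w$ has density proportional to $e^{-J/2}$. For any data, the posterior of $\Phi w$ equals the function space posterior under $J$. Under the posterior, $\tau\rho(w)^2$ is independent of $\Phi w$ and has the $\chi^2_m$ distribution.
\end{enumerate}
\end{theorem}

The function $\rho$ does not depend on the prior. If $\theta$ is linear then $\rho(w)=\|w-\theta(\Phi w)\|$, so for $J=J_K$ we recover \eqref{eq:petti} with $B=\sqrt\tau\,(I-\theta\Phi)$. Part (c) is an additional requirement on $R$. Part (b) concerns minimizing $R$ over fibers, whereas (c) concerns integrating $e^{-R/2}$ over them, and for non-quadratic $R$ these operations need not give the same prior.

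In Section~\ref{sec:reduce} we restate the problem without reference to data. In Section~\ref{sec:rho} we construct $\rho$ and bound the curvature of its square. We then prove the theorem in Section~\ref{sec:proof}.

\subsection{Functions that act as $\Theta$-regularizers}\label{sec:reduce}

\begin{lemma}\label{lem:reduce}
Every regularizer $R$ induces the prior $\bar R(f)=\min_{\Phi w=f}R(w)$. Moreover, $R$ realizes $(\Theta,J)$ if and only if, after a constant is added to $R$,
\begin{equation}\label{eq:contact}
R(w)\ge J(\Phi w)\quad\text{for all }w,\qquad\text{with equality exactly when }w\in\Theta .
\end{equation}
\end{lemma}

\begin{proof}
The function $\bar R$ is finite and convex. It is a penalty because $\|w\|\ge\|\Phi w\|/\|\Phi\|$. The loss is constant on fibers. Hence $w\in w^{OPT}$ if and only if $w$ minimizes $R$ on its fiber and $\Phi w$ minimizes $\|y-f_X\|^2+\beta\bar R(f)$. This proves the first statement and the sufficiency of \eqref{eq:contact}.

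Suppose that $R$ realizes $(\Theta,J)$. Let $X$ contain each sequence once, and take $\beta=2$. Then $f\in f^{MAP}$ if and only if $y-f\in\partial J(f)$. Likewise, $f\in\Phi w^{OPT}$ if and only if $y-f\in\partial\bar R(f)$. Since $y$ is arbitrary, $\partial J=\partial\bar R$. Finite convex functions with the same subdifferential differ by a constant \cite[Theorem 24.9]{rock}, so we may assume that $\bar R=J$. Every $f$ belongs to $f^{MAP}$ for some $y$, because $\partial J(f)$ is nonempty. For that $y$, every minimizer of $R$ on the fiber of $f$ lies in $w^{OPT}\subseteq\Theta$, and so equals $\theta(f)$.
\end{proof}

For $R(w)=w^T\Lambda w$ and $J=J_K$, the lemma says that $\Lambda-\Phi^TK^{-1}\Phi$ is positive semidefinite with kernel $\Theta$. Thus \eqref{eq:petti} lists \emph{all} quadratic solutions, and a nonlinear gauge requires a non-quadratic regularizer. The first candidate that comes to mind does not work.

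\begin{remark}\label{rem:naive}
Let $q(w)=w-\theta(\Phi w)\in G$ and $\tau>0$. If $F(w)=J(\Phi w)+\tau\|q(w)\|^2$ is convex, then $\Theta$ is affine. Indeed, for $g\in G$ and $t\in\R$, the function
\[
F(w+tg)-\tau t^2\|g\|^2=F(w)+2\tau t\,g^Tq(w)
\]
is convex in $w$. Dividing by $|t|$ and letting $t\to\pm\infty$ shows that $g^Tq$ is both convex and concave. Hence $q$ is affine, and so is $\theta$.
\end{remark}

The difficulty is that the curvature of $\theta$ gets multiplied by the distance to the gauge. Smoothing $\theta$ at a scale proportional to that distance cancels this factor.

\subsection{A smoothed distance to the gauge}\label{sec:rho}
In this subsection $\theta$ is $\gamma$-Lipschitz. Set $\delta=1/(8n\gamma)$ and define
\[
c(f,r)=\E\,\theta(f+\delta r\xi),\qquad f\in\R^n,\ r\ge0 .
\]
Then $c(f,0)=\theta(f)$. Since $\Phi\theta$ is the identity and $\E\xi=0$, the point $c(f,r)$ lies in the fiber of $f$. Since $\gamma\delta\,\E\|\xi\|\le\gamma\delta\sqrt n\le1/8$, we have
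\begin{equation}\label{eq:lip}
\|c(f,r)-c(\tilde f,\tilde r)\|\le\gamma\|f-\tilde f\|+\tfrac18|r-\tilde r| .
\end{equation}
The following bound on second derivatives is proved in Appendix~\ref{app:useful}.

\begin{lemma}\label{lem:smooth}
The map $c$ is smooth on $\{r>0\}$. For $u\in\R^n$ and $s\in\R$, its second derivative $D^2c[u,s]=\frac{d^2}{dt^2}c(f+tu,r+ts)\big|_{t=0}$ satisfies
\[
r\,\|D^2c[u,s]\|\le 8n\gamma^2\|u\|^2+\tfrac14s^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:rho}
For each $w$, the equation $\|w-c(\Phi w,r)\|=r$ has a unique solution $r=\rho(w)\ge0$. Furthermore:
\begin{enumerate}
\item[(i)] Within the fiber of $f$, the set $\{\rho\le r\}$ is the closed ball of radius $r$ centered at $c(f,r)$.
\item[(ii)] $\frac78\rho(w)\le\|w-\theta(\Phi w)\|\le\frac98\rho(w)$. In particular, $\rho$ vanishes exactly on $\Theta$.
\item[(iii)] The function $\rho$ is Lipschitz, and it is smooth outside $\Theta$.
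\end{enumerate}
\end{lemma}

\begin{proof}
The function $r\mapsto r-\|w-c(\Phi w,r)\|$ is continuous and is nonpositive at $0$. By \eqref{eq:lip}, all its difference quotients are at least $7/8$. It therefore has a unique zero $\rho(w)$, and it is nonnegative exactly when $r\ge\rho(w)$. This gives (i). Part (ii) follows from $\|c(f,r)-\theta(f)\|\le r/8$. Applying \eqref{eq:lip} once more gives
\[
\tfrac78|\rho(w)-\rho(\tilde w)|\le\|w-\tilde w\|+\gamma\|\Phi(w-\tilde w)\| .
\]
Finally, if $\rho(w)>0$, then $r-\|w-c(\Phi w,r)\|$ is smooth near $(w,\rho(w))$ and has positive derivative in $r$. The implicit function theorem completes (iii).
\end{proof}

Next we show that any negative curvature of $\rho^2$ can be offset by a term that depends only on $\Phi w$. In \eqref{eq:R}, the prior supplies that term.

\begin{lemma}\label{lem:curv}
Both of the following functions are convex on weight space:
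\[
\rho(w)^2+10n\gamma^2\|\Phi w\|^2-\tfrac15\|w\|^2,
\qquad
5\|w\|^2+14n\gamma^2\|\Phi w\|^2-\rho(w)^2 .
\]
\end{lemma}

\begin{proof}
Fix a line $w+tv$ and put $u=\Phi v$. Define
\[
r(t)=\rho(w+tv),\qquad z(t)=w+tv-c(\Phi w+tu,r(t)),\qquad e(t)=\tfrac12r(t)^2=\tfrac12\|z(t)\|^2 .
\]
It suffices to show that $e$ has a Lipschitz derivative and that, for almost every $t$,
\begin{equation}\label{eq:goal}
\tfrac15\|v\|^2-10n\gamma^2\|u\|^2\ \le\ e''\ \le\ 5\|v\|^2+14n\gamma^2\|u\|^2 .
\end{equation}

First consider the open set where $r>0$. There $r$ and $z$ are smooth, and $r=\|z\|$ gives $|r'|\le\|z'\|$. By \eqref{eq:lip}, $\|z'-v\|\le\gamma\|u\|+\frac18\|z'\|$. Hence $\frac78\|z'\|\le\|v\|+\gamma\|u\|$ and $\|v\|\le\frac98\|z'\|+\gamma\|u\|$. Squaring yields
\begin{equation}\label{eq:zprime}
\tfrac{32}{81}\|v\|^2-\tfrac{64}{81}\gamma^2\|u\|^2\ \le\ \|z'\|^2\ \le\ \tfrac{128}{49}\big(\|v\|^2+\gamma^2\|u\|^2\big).
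\end{equation}
The chain rule gives $z''=-D^2c[u,r']-r''\,\partial_rc$. Let $a=z^T\partial_rc/r$ and $b=z^TD^2c[u,r']$. By \eqref{eq:lip} and Lemma~\ref{lem:smooth},
\[
|a|\le\tfrac18,\qquad |b|\le8n\gamma^2\|u\|^2+\tfrac14\|z'\|^2 .
\]
The two expressions for $e$ give $e''=(r')^2+rr''$ and $e''=\|z'\|^2-b-a\,rr''$. Eliminating $rr''$, we find
\[
(1+a)\,e''=\|z'\|^2+a(r')^2-b .
\]
Here $|a(r')^2-b|\le\frac38\|z'\|^2+8n\gamma^2\|u\|^2$ and $\frac78\le1+a\le\frac98$. Therefore
\[
\tfrac59\|z'\|^2-\tfrac{64}7n\gamma^2\|u\|^2\ \le\ e''\ \le\ \tfrac{11}7\|z'\|^2+\tfrac{64}7n\gamma^2\|u\|^2 .
\]
Substituting \eqref{eq:zprime} proves \eqref{eq:goal} where $r>0$, because $n\ge1$ and
\[
\tfrac{160}{729}>\tfrac15,\qquad \tfrac{320}{729}+\tfrac{64}7<10,\qquad \tfrac{1408}{343}<5,\qquad \tfrac{1408}{343}+\tfrac{64}7<14 .
\]

Now consider the closed set $Z=\{t:r(t)=0\}$. Since $r$ is Lipschitz, $e$ is differentiable everywhere and $|e'|$ is at most a constant times $r$. Thus $e'$ is continuous and vanishes on $Z$. Its derivative is uniformly bounded on the intervals complementary to $Z$, so $e'$ is Lipschitz on $\R$. Also, $e''=0$ almost everywhere on $Z$. If $Z$ has at most one point, we are done. Otherwise the line contains two points of $\Theta$, which forces $\|v\|\le\gamma\|u\|$. The left side of \eqref{eq:goal} is then nonpositive, so \eqref{eq:goal} holds almost everywhere on $Z$ as well.
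\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
We start with (b), which includes the sufficiency part of (a). Write
\[
R(w)-\tfrac\tau5\|w\|^2=\Big[J(\Phi w)-10n\gamma^2\tau\|\Phi w\|^2\Big]+\tau\Big[\rho(w)^2+10n\gamma^2\|\Phi w\|^2-\tfrac15\|w\|^2\Big].
\]
The first bracket is convex because $10n\gamma^2\tau\le\mu$. The second is convex by Lemma~\ref{lem:curv}. The same lemma shows that $L'\|w\|^2-R(w)$ is convex for $L'=5\tau+(L+14n\gamma^2\tau)\|\Phi\|^2$. Hence $R$ is $(\tau/5,L')$-conditioned. It satisfies \eqref{eq:contact} by Lemma~\ref{lem:rho}(ii), so it realizes $(\Theta,J)$.

For (c), use the linear coordinates $w=\Phi^+f+g$ with $f\in\R^n$ and $g\in G$. By Lemma~\ref{lem:rho}(i), the set $\{g:\rho(\Phi^+f+g)\le r\}$ has volume $V_mr^m$, where $V_m$ is the volume of the unit ball in $\R^m$. This volume does not depend on $f$. By Fubini's theorem, the posterior density of the pair $(\Phi w,\rho(w))$ at $(f,r)$ is proportional to
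\[
\exp\Big(-\frac{\|y-f_X\|^2}{2\beta}-\frac{J(f)}2\Big)\cdot r^{m-1}e^{-\tau r^2/2}.
\]
The first factor is the function space posterior. The second says that $\tau\rho^2\sim\chi^2_m$, and the product form gives independence. Omitting the likelihood gives the statement about the prior.

It remains to prove necessity in (a). Let $R$ be any $(\mu_0,L_0)$-conditioned regularizer that satisfies \eqref{eq:contact}. Given $f_1$ and $f_2$, let $\bar f$ be their midpoint and put $\Delta=\frac12J(f_1)+\frac12J(f_2)-J(\bar f)$. The lower curvature bound gives
\[
J(\bar f)\le R\Big(\frac{\theta(f_1)+\theta(f_2)}2\Big)\le\frac{J(f_1)+J(f_2)}2-\frac{\mu_0}4\|\theta(f_1)-\theta(f_2)\|^2 .
\]
With $v=\Phi^+(f_1-f_2)/2$, the upper curvature bound gives
\[
\frac{J(f_1)+J(f_2)}2\le\frac{R(\theta(\bar f)+v)+R(\theta(\bar f)-v)}2\le J(\bar f)+L_0\|v\|^2 .
\]
Combining these, we obtain
\[
\frac{\mu_0}{\|\Phi\|^2}\|f_1-f_2\|^2\le\mu_0\|\theta(f_1)-\theta(f_2)\|^2\le4\Delta\le L_0\|\Phi^+\|^2\|f_1-f_2\|^2 .
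\]
Thus $\theta$ is Lipschitz. The two outer bounds on $\Delta$ show that $J$ is well-conditioned, since continuous midpoint-convex functions are convex.
\end{proof}

\subsection{Building regularizers for the sparse gauge}

\begin{lemma}\label{lem:sparse}
The sparse gauge is Lipschitz, satisfies $\theta(tf)=t\theta(f)$ for all $t\in\R$, and contains every coordinate vector of weight space.
\end{lemma}

Continuity and piecewise linearity of least-norm solutions are known in parametric programming \cite{stj}. We give a direct proof of the lemma in Appendix~\ref{app:sparse}.

\begin{corollary}\label{cor:sparse}
For every kernel $K$ there is a norm on weight space whose square $R$ is well-conditioned and has the following properties. For all data, the optimal weights are the sparse gauge representation of the Gaussian process posterior mean. If $w$ has density proportional to $e^{-R/2}$, then $\Phi w\sim\mathcal N(0,K)$.
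\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $J=J_K$. Homogeneity of $\theta$ and symmetry of $\xi$ give $c(tf,|t|r)=t\,c(f,r)$. Hence $\rho(tw)=|t|\rho(w)$ and $R(tw)=t^2R(w)$. Since $R$ is strongly convex, $\sqrt R$ is the norm with unit ball $\{R\le1\}$.
\end{proof}

\section{Gauges and priors realized by arbitrary convex regularizers}\label{sec:convex}

We now drop all curvature bounds. The condition that remains says that whenever Jensen's inequality for $J$ is nearly tight, $\theta$ must nearly commute with averaging.

\begin{definition}\label{def:compat}
A gauge $\Theta$ is \emph{compatible} with a prior $J$ if the following holds for all $f\in\R^n$ and all sequences $a_k,b_k\in\R^n$ and $t_k\in[0,1]$. If
\[
t_ka_k+(1-t_k)b_k\to f\qquad\text{and}\qquad t_kJ(a_k)+(1-t_k)J(b_k)\to J(f),
\]
then $t_k\theta(a_k)+(1-t_k)\theta(b_k)\to\theta(f)$.
\end{definition}

Taking $a_k=b_k$ shows that a compatible gauge is continuous. The sequences $a_k$ and $b_k$ may be unbounded, so the condition also constrains $\theta$ at infinity.

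\begin{theorem}\label{thm:convex}
There is a regularizer that realizes $(\Theta,J)$ if and only if $\Theta$ is compatible with $J$. If in addition $J$ is $C^\infty$, the regularizer can be chosen to be $C^\infty$.
\end{theorem}

For the usual families of priors the condition takes a simple form. We call $J$ \emph{polyhedral} if it is the maximum of finitely many affine functions. Its \emph{cells} are the full-dimensional sets on which it equals one of those functions.

\begin{corollary}\label{cor:explicit}
\leavevmode
\begin{enumerate}
\item[(a)] If $J$ is strictly convex, then $(\Theta,J)$ can be realized if and only if $\theta$ is continuous and $\|\theta(f)\|\le C(1+|J(f)|)$ for some constant $C$. For a Gaussian process prior, the bound is equivalent to $\|\theta(f)\|\le C'(1+\|f\|^2)$ for some $C'$.
\item[(b)] If $J$ is polyhedral, then $(\Theta,J)$ can be realized if and only if $\theta$ is affine on each cell of $J$.
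\item[(c)] A gauge can be realized with every prior if and only if it is affine.
\end{enumerate}
\end{corollary}

By Lemma~\ref{lem:reduce}, $L_1$ regularization induces the prior $J_1(f)=\min_{\Phi w=f}\|w\|_1$. This is a polyhedral norm, so by (b) the gauges available with it form a finite-dimensional family. The two effects of $L_1$ regularization thus behave quite differently. Its gauge can be combined with any Gaussian process prior, while its prior can be combined with few gauges.

The proof of the theorem uses the following lemma, proved in Appendix~\ref{app:useful}.

\begin{lemma}\label{lem:many}
If $\Theta$ is compatible with $J$, then the implication in Definition~\ref{def:compat} holds for convex combinations of any fixed number of points.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Suppose that $R$ satisfies \eqref{eq:contact}. Take sequences as in Definition~\ref{def:compat}, and let $w_k=t_k\theta(a_k)+(1-t_k)\theta(b_k)$. Convexity gives $\limsup R(w_k)\le J(f)$, so $(w_k)$ is bounded. Any limit point $w$ satisfies $\Phi w=f$ and $R(w)\le J(f)$, so it equals $\theta(f)$. This proves necessity.

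Now suppose that $\Theta$ is compatible with $J$. We claim that for every $w_0\notin\Theta$ there is an affine function $h$ on weight space such that
\begin{equation}\label{eq:sep}
h(w)\le J(\Phi w)\ \text{ for all }w\in\Theta,\qquad h(w_0)>J(\Phi w_0).
\end{equation}
Let $\mathcal C\subseteq\R^{N+1}$ be the closed convex hull of $\{(\theta(f),z):z\ge J(f)\}$, and put $f_0=\Phi w_0$. Suppose that $(w_0,J(f_0))\in\mathcal C$. By Carath\'eodory's theorem, there is a sequence of convex combinations of $N+2$ points along which
\[
\sum_it_i\theta(f_i)\to w_0,\qquad \limsup\sum_it_iJ(f_i)\le J(f_0).
\]
Applying $\Phi$ gives $\sum_it_if_i\to f_0$. Jensen's inequality then gives $\sum_it_iJ(f_i)\to J(f_0)$. By Lemma~\ref{lem:many}, $w_0=\theta(f_0)$, which is a contradiction.

We can therefore strictly separate $(w_0,J(f_0))$ from $\mathcal C$. This gives an affine function $h^{(0)}$ and a number $\kappa$ such that $h^{(0)}(w)\le\kappa z$ on $\mathcal C$ and $h^{(0)}(w_0)>\kappa J(f_0)$. We have $\kappa\ge0$, because $\mathcal C$ is closed under increasing $z$. Let $h^{(1)}$ be an affine minorant of $J\circ\Phi$ that agrees with it at $w_0$. Then $h=(h^{(0)}+h^{(1)})/(1+\kappa)$ satisfies \eqref{eq:sep}.

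The open sets $\{h>J\circ\Phi\}$ obtained in this way have union $\R^N\setminus\Theta$. Choose a countable subcover, given by $h_1,h_2,\dots$. Let $\varphi(t)=\int_0^te^{-1/s}\,ds$ for $t>0$, and let $\varphi(t)=0$ for $t\le0$. This function is smooth and convex, and $0\le\varphi'\le1$. Define
\[
\Psi(w,z)=z+\sum_{k\ge1}\ve_k\,\varphi\big(h_k(w)-z\big),\qquad R(w)=\Psi\big(w,J(\Phi w)\big).
\]
Here $\ve_k\in(0,2^{-k}]$ is so small that the $k$th summand and its derivatives of order at most $k$ are bounded by $2^{-k}$ on the ball of radius $k$. Then $\Psi$ is smooth and convex. It is nondecreasing in $z$, since $\sum_k\ve_k\le1$. Hence $R$ is convex, and it is smooth if $J$ is.

Every summand vanishes when $w\in\Theta$ and $z=J(\Phi w)$, and at least one is positive when $w\notin\Theta$. So \eqref{eq:contact} holds. The minimizers of $R$ form the nonempty compact set $\theta(\argmin J)$, so $R$ is a regularizer. Lemma~\ref{lem:reduce} completes the proof.
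\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(a) Compatibility implies continuity. A penalty grows at least linearly, so $\|w\|\le C(1+|R(w)|)$ for some $C$. Setting $w=\theta(f)$ and using \eqref{eq:contact} gives the growth bound.

For the converse, fix $f$ and $\zeta\in\partial J(f)$, and let $D(a)=J(a)-J(f)-\zeta^T(a-f)$. By strict convexity, $D$ is positive except at $f$. Given $\ve>0$, choose a ball around $f$ on which $\|\theta(a)-\theta(f)\|\le\ve$. Outside this ball, convexity bounds $D(a)$ below by a positive multiple of $\|a-f\|$. So outside the ball, each of $1$, $\|a-f\|$ and $|J(a)|$ is at most a constant times $D(a)$. The growth bound now gives
\[
\|\theta(a)-\theta(f)\|\le\ve+C_\ve D(a)\qquad\text{for all }a .
\]
For sequences as in Definition~\ref{def:compat}, we have $t_kD(a_k)+(1-t_k)D(b_k)\to0$. Since $\ve$ is arbitrary, $\Theta$ is compatible with $J$.

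(b) Necessity follows by taking constant sequences within one cell. For sufficiency, note that $\theta$ is continuous, since the finitely many cells are closed and cover $\R^n$. Fix a coordinate $\theta_i$. Let $p_j$ and $q_j$ be the affine functions that agree with $J$ and $\theta_i$ on cell $j$. If cells $j$ and $k$ share an $(n-1)$-dimensional wall, then $p_j-p_k\not\equiv0$ and $q_j-q_k$ both vanish on that wall. Hence $q_j-q_k=\kappa_{jk}(p_j-p_k)$ for some number $\kappa_{jk}$. Choose $\ve>0$ with $\ve|\kappa_{jk}|\le1$ for all walls.

A generic line changes cells only by crossing walls. At each crossing, the jump in the slope of $J\pm\ve\theta_i$ is $1\pm\ve\kappa_{jk}\ge0$ times the jump in the slope of $J$. So $J\pm\ve\theta_i$ is convex on generic lines, and by continuity on all lines. It follows that
\[
\ve\,\big|t\theta_i(a)+(1-t)\theta_i(b)-\theta_i(ta+(1-t)b)\big|\le tJ(a)+(1-t)J(b)-J(ta+(1-t)b).
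\]
Together with continuity, this gives compatibility.

(c) An affine gauge is clearly compatible with every prior. Conversely, apply (b) to $J(f)=\|f-f_0\|_1$ for every $f_0$. Then $\theta$ is affine on every translate of the positive orthant, so it is affine.
\end{proof}

\section{Building optimally conditioned regularizers}\label{sec:sharp}

Theorem~\ref{thm:main} makes no attempt to optimize the curvature bounds of $R$. For Gaussian process priors we can say exactly which bounds are possible.

\begin{theorem}\label{thm:sharp}
Let $\Theta$ be any gauge, let $A=\Phi^TK^{-1}\Phi$, and let $0<\mu<L$. There is a $(\mu,L)$-conditioned regularizer that realizes $(\Theta,J_K)$ if and only if
\begin{equation}\label{eq:sharp}
\|Ad\|^2+\mu L\|d\|^2\le(\mu+L)\,d^TAd\qquad\text{for all }d=a-b\text{ with }a,b\in\Theta .
\end{equation}
Suppose that \eqref{eq:sharp} holds and that $\Theta$ is linear, with $\theta(f)=Uf$. Then $w^T\Lambda w$ is one such regularizer, where
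\[
\Lambda=\mu I+Y(U^TY)^+Y^T,\qquad Y=(A-\mu I)U .
\]
\end{theorem}

The matrix $\Lambda-\mu I$ is the classical Krein--von Neumann extension \cite{krein} of the restriction of $A-\mu I$ to $\Theta$. By Lemma~\ref{lem:reduce}, $\Lambda$ has the form \eqref{eq:petti} with $B=(\Lambda-A)^{1/2}$. For nonlinear gauges we use the following published result.

\begin{lemma}[{\cite[Proposition 2.1 and Theorem 2.4]{alm}}]\label{lem:alm}
Let $E\subseteq\R^N$ be nonempty, let $h:E\to\R$ and $p:E\to\R^N$, and let $M>0$. There is a convex function $F$ on $\R^N$ with $M$-Lipschitz gradient such that $F=h$ and $\nabla F=p$ on $E$ if and only if
\[
h(a)\ge h(b)+p(b)^T(a-b)+\frac1{2M}\|p(a)-p(b)\|^2\qquad\text{for all }a,b\in E .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
A $(\mu,L)$-conditioned function $R$ satisfies \eqref{eq:contact} for $J_K$ if and only if
\begin{equation}\label{eq:jet}
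R(a)=a^TAa\quad\text{and}\quad\nabla R(a)=2Aa\qquad\text{for all }a\in\Theta .
\end{equation}
Indeed, \eqref{eq:contact} says that $R(w)-w^TAw$ attains its minimum value $0$ on $\Theta$, which gives \eqref{eq:jet}. Conversely, $Aa$ is orthogonal to $G$, so \eqref{eq:jet} gives $R(a+g)\ge J_K(\Phi a)+\mu\|g\|^2$ for all $g\in G$.

Apply Lemma~\ref{lem:alm} to $F=R-\mu\|\cdot\|^2$, with $E=\Theta$ and $M=2(L-\mu)$. The prescribed data are $h(a)=a^T(A-\mu I)a$ and $p(a)=2(A-\mu I)a$. The criterion becomes
\[
\|(A-\mu I)d\|^2\le(L-\mu)\,d^T(A-\mu I)d,
\]
which expands to \eqref{eq:sharp}.

In the linear case, let $H=U^TY$, which is symmetric. The criterion reads $Y^TY\preceq(L-\mu)H$. Hence $H\succeq0$ and $\ker H\subseteq\ker Y$, so $YH^+H=Y$. Put $Q=YH^+Y^T\succeq0$. Then $QU=Y$, so $\Lambda U=AU$ and \eqref{eq:jet} holds. Finally,
\[
Q^2=YH^+(Y^TY)H^+Y^T\preceq(L-\mu)Q,
\]
so the eigenvalues of $\Lambda=\mu I+Q$ lie in $[\mu,L]$.
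\end{proof}

Each gauge also carries a cost that no choice of prior can remove. For quadratic regularizers, the lower bound below is a form of the Kantorovich inequality.

\begin{corollary}\label{cor:cond}
Let $\Theta$ be a Lipschitz gauge, and let $\omega\ge1$ be the Lipschitz constant of $w\mapsto\theta(\Phi w)$. Every $(\mu,L)$-conditioned $\Theta$-regularizer, whatever prior it induces, satisfies
\[
L/\mu\ge\big(\omega+\sqrt{\omega^2-1}\big)^2 .
\]
If $\omega>1$, equality is attained by a $\Theta$-regularizer that induces the Gaussian prior with $K=\Phi\Phi^T$.
\end{corollary}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $G^\perp$. The distance between the fibers through $a$ and $b$ is $\|\Pi(a-b)\|$. Hence $\omega$ is the supremum of $\|d\|/\|\Pi d\|$ over nonzero $d=a-b$ with $a,b\in\Theta$.

By Lemma~\ref{lem:reduce}, the points of $\Theta$ minimize $R$ on their fibers. So $q=\frac12(\nabla R(a)-\nabla R(b))$ lies in $G^\perp$. Add the inequalities of Lemma~\ref{lem:alm} for $R-\mu\|\cdot\|^2$ at $(a,b)$ and at $(b,a)$. This gives $\|q-\mu d\|^2\le(L-\mu)(q-\mu d)^Td$, and therefore
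\[
\mu L\|d\|^2\le(\mu+L)\,q^T\Pi d-\|q\|^2\le\tfrac14(\mu+L)^2\|\Pi d\|^2 .
\]
Thus $\omega\le(\mu+L)/(2\sqrt{\mu L})$, which is the stated bound.

If $K=\Phi\Phi^T$, then $A=\Pi$. Take $\mu=1-\sqrt{1-\omega^{-2}}$ and $L=1+\sqrt{1-\omega^{-2}}$, which have the stated ratio. Then \eqref{eq:sharp} reduces to $\|d\|\le\omega\|\Pi d\|$, which holds.
\end{proof}

We can evaluate $\omega$ for the $\lambda$-$\pi$ gauges of \cite{posfai}. These are specified by a number $\eta=\lambda/(1+\lambda)\in[0,1]$ and a distribution $\pi^p$ on the alphabet at each position $p$. Their projection matrices, given in \cite[Section 2.2]{petti}, can be written as
\[
\theta\Phi=\bigotimes_{p=1}^\ell(I-gb_p^T),\qquad g=(1,-1,\dots,-1),\quad b_p=(1-\eta,\,-\eta\pi^p)\in\R^{\alpha+1}.
\]
Note that $b_p^Tg=1$. On a plane containing $g$ and $b_p$, the matrix $I-gb_p^T$ has rank one and Frobenius norm $\|g\|\|b_p\|\ge1$. On the orthogonal complement it is the identity. Hence
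\[
\omega^2=\prod_{p=1}^\ell(\alpha+1)\big((1-\eta)^2+\eta^2\|\pi^p\|^2\big).
\]
This equals $(1+1/\alpha)^\ell$ for the zero-sum gauge ($\eta=1$, $\pi^p$ uniform), and $(\alpha+1)^\ell$ for the wild-type gauge ($\eta=1$, $\pi^p$ a point mass). For four amino acid positions, the best possible ratio $L/\mu$ is below $2.5$ in the zero-sum gauge and above $7\times10^5$ in the wild-type gauge.

\section{Discussion}

The separation between prior and gauge found in \cite{petti} does not depend on linearity or on Gaussianity. For well-conditioned regularizers it is complete: every gauge that can occur at all can be combined with every prior that can occur at all. One can therefore use a kernel chosen for its predictive accuracy and still obtain weights of least $L_1$ norm from a single convex problem. Posterior draws also stay close to the gauge. By Theorem~\ref{thm:main}(c) and Lemma~\ref{lem:rho}(ii), the size of their gauge correction is within a fixed factor of a random variable whose law does not depend on the data. For general convex regularizers the separation fails, and Theorem~\ref{thm:convex} describes exactly how.

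Our results have two limitations. First, Theorems~\ref{thm:convex} and~\ref{thm:sharp} concern optimal weights only. We have not determined which non-Lipschitz gauges also allow the exact marginal of Theorem~\ref{thm:main}(c), or whether that marginal can be achieved together with optimal conditioning for nonlinear gauges. Second, evaluating $\rho$ involves an expectation over function space, and we make no claim that this is efficient for long sequences. It would be valuable to find nonlinear gauges that admit a kernel trick like the one in \cite{petti}.

\begin{thebibliography}{99}
\bibitem{af} D. Azagra and J. Ferrera. Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function. \emph{Proc. Amer. Math. Soc.}, 130:3687--3692, 2002.

\bibitem{alm} D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274:3003--3032, 2018. Numbering as in arXiv:1706.02235.

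\bibitem{baes} M. Baes, M. Diehl, and I. Necoara. Every continuous nonlinear control system can be obtained by parametric convex programming. \emph{IEEE Trans. Automat. Control}, 53(8):1963--1967, 2008.

\bibitem{hempel} A. Hempel, P. J. Goulart, and J. Lygeros. Every continuous piecewise affine function can be obtained by solving a parametric linear program. In \emph{European Control Conference}, pages 2657--2662, 2013.

\bibitem{krein} M. G. Krein. The theory of self-adjoint extensions of semi-bounded Hermitian transformations and its applications, I. \emph{Mat. Sbornik}, 20:431--495, 1947.

\bibitem{lieberman} G. M. Lieberman. Regularized distance and its applications. \emph{Pacific J. Math.}, 117:329--352, 1985.

\bibitem{gaugefixer} C. Mart\'i-G\'omez, D. M. McCandlish, and J. B. Kinney. GaugeFixer: overcoming parameter non-identifiability in models of sequence-function relationships. \emph{bioRxiv}, 2025.

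\bibitem{petti} S. Petti, C. Mart\'i-G\'omez, J. B. Kinney, J. Zhou, and D. M. McCandlish. On learning functions over biological sequence space: relating Gaussian process priors, regularization, and gauge fixing. \emph{J. Math. Biol.}, 92:78, 2026. Numbering as in arXiv:2504.19034.

\bibitem{posfai} A. Posfai, J. Zhou, D. M. McCandlish, and J. B. Kinney. Gauge fixing for sequence-function relationships. \emph{PLoS Comput. Biol.}, 21(3):e1012818, 2025.

\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{ross} J. Ross and D. Witt Nystr\"om. Differentiability of the argmin function and a minimum principle for semiconcave subsolutions. arXiv:1808.04402, 2018.

\bibitem{stj} J. Spj{\o}tvold, P. T{\o}ndel, and T. A. Johansen. Continuous selection and unique polyhedral representation of solutions to convex parametric quadratic programs. \emph{J. Optim. Theory Appl.}, 134:177--189, 2007.

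\bibitem{thg} A. B. Taylor, J. M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Math. Program.}, 161:307--345, 2017.

\bibitem{whittle} G. Whittle, P. Vaidhyanathan, J. Ziomek, N. Ares, and M. A. Osborne. Canonical regularisation of wide feature-learning neural networks. arXiv:2605.18180, 2026.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Useful lemmas}\label{app:useful}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
For $r>0$, the value $c(f,r)$ is the integral of $\theta$ against the density of $\mathcal N(f,\delta^2r^2I)$. Since $\theta$ grows at most linearly, $c$ is smooth there. For small $t$, let
\[
\nu_t=\delta(r+ts),\qquad \xi_t(x)=\frac{x-f-tu}{\nu_t},\qquad p_t(x)=(2\pi\nu_t^2)^{-n/2}e^{-\|\xi_t(x)\|^2/2}.
\]
By Rademacher's theorem, the Jacobian $D\theta$ exists almost everywhere, and its operator norm is at most $\gamma$. Dominated convergence gives
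\[
\frac d{dt}c(f+tu,r+ts)=\E\big[D\theta(f+tu+\nu_t\xi)\,(u+\delta s\xi)\big]=\int D\theta(x)\,\big(u+\delta s\,\xi_t(x)\big)\,p_t(x)\,dx .
\]
In the last integral only smooth factors depend on $t$. Their derivatives are given by
\[
\partial_t\xi_t=-\frac{u+\delta s\xi_t}{\nu_t},\qquad
\partial_t\log p_t=\frac{u^T\xi_t+\delta s(\|\xi_t\|^2-n)}{\nu_t}.
\]
Differentiating under the integral at $t=0$, we obtain
\[
D^2c[u,s]=\frac1{\delta r}\,\E\Big[D\theta(f+\delta r\xi)\,(u+\delta s\xi)\,\big(u^T\xi+\delta s(\|\xi\|^2-n-1)\big)\Big].
\]
The last two factors have second moments $\|u\|^2+n\delta^2s^2$ and $\|u\|^2+(2n+1)\delta^2s^2$. The expected product of their norms is at most the average of these two numbers. Hence
\[
r\,\|D^2c[u,s]\|\le\frac\gamma\delta\big(\|u\|^2+2n\delta^2s^2\big)=8n\gamma^2\|u\|^2+\tfrac14s^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
After adding a constant we may assume that $J\ge0$. We use induction on the number $j$ of points. The cases $j\le2$ hold by definition. Suppressing the sequence index, suppose that
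\[
\sum_{i=1}^jt_if_i\to f,\qquad\sum_{i=1}^jt_iJ(f_i)\to J(f).
\]
Every subsequence satisfies the same hypotheses, so it is enough to prove the conclusion along some subsequence. Relabel the points so that $t_1\ge1/j$. Put $T=t_1+t_2$ and $\bar f=(t_1f_1+t_2f_2)/T$. The values $J(\bar f)\le j\sum_it_iJ(f_i)$ are bounded, so we may assume that $\bar f\to f^*$. By Jensen's inequality,
\[
0\le t_1J(f_1)+t_2J(f_2)-TJ(\bar f)\le\sum_it_iJ(f_i)-J\Big(\sum_it_if_i\Big)\to0 .
\]
Since $T\ge1/j$, it follows that $(t_1J(f_1)+t_2J(f_2))/T\to J(f^*)$. Compatibility at $f^*$ and continuity of $\theta$ now give
\[
t_1\theta(f_1)+t_2\theta(f_2)-T\theta(\bar f)\to0 .
\]
We also have $TJ(\bar f)+\sum_{i\ge3}t_iJ(f_i)\to J(f)$. By the induction hypothesis, $T\theta(\bar f)+\sum_{i\ge3}t_i\theta(f_i)\to\theta(f)$. Adding this to the previous display completes the proof.
\end{proof}

\subsection{Properties of the sparse gauge}\label{app:sparse}

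\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Call a weight vector \emph{minimal} if it minimizes $\|\cdot\|_1$ on its fiber. The minimal vectors in a fiber form a nonempty compact convex set, so $\theta$ is well defined. Homogeneity is immediate from the definition.

\emph{Continuity.} Let $f_k\to f$ and $w^k=\theta(f_k)$. Since $J_1$ is a norm, $\|w^k\|_1=J_1(f_k)\to J_1(f)$. So the sequence is bounded, and each limit point $w$ is a minimal vector in the fiber of $f$. Pass to a subsequence converging to $w$, and suppose that $g=\theta(f)-w\ne0$. Fix $t\in(0,1]$ such that $t|g_i|<|w_i|$ whenever $w_i\ne0$. Then $w+tg$ is minimal and $\|w+tg\|<\|w\|$. For large $k$ and every $i$,
\[
|w^k_i+tg_i|-|w^k_i|\le|w_i+tg_i|-|w_i| .
\]
This is an equality if $w_i\ne0$, and it is the triangle inequality if $w_i=0$. Summing over $i$ shows that $w^k+tg$ is minimal. But $\|w^k+tg\|<\|w^k\|$ for large $k$, which contradicts $w^k=\theta(f_k)$.

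\emph{The Lipschitz property.} Let $w=\theta(f)$ have support $I$, and let $g\in G$ be supported in $I$. Near $t=0$, the function $\|w+tg\|_1$ is affine and is minimized at $0$, so it is constant. The tie-breaking rule then forces $g^Tw=0$. Thus $w$ is the least-norm solution of $\Phi w=f$ among vectors supported in $I$. That is, its nonzero part is $(\Phi_{*,I})^+f$, where $\Phi_{*,I}$ consists of the columns indexed by $I$. So at every point, $\theta$ agrees with one of finitely many linear maps.

On a line segment, two such maps agree either everywhere or in at most one point. By continuity, the segment splits into finitely many intervals, on each of which $\theta$ equals a single one of the maps. Hence $\theta$ is Lipschitz, with constant at most $\max_I\|(\Phi_{*,I})^+\|$.

\emph{Coordinate vectors.} Let $f$ be the indicator of the sequences containing $(S,s)$. Suppose that $\Phi w=f$ and $\|w\|_1\le1$. If $f(x)=1$, the weights of the subsequences of $x$ sum to $1$. This forces $w\ge0$ and $\|w\|_1=1$, and every subsequence in the support of $w$ must occur in $x$. Since $w\ge0$, no subsequence in the support occurs in a sequence with $f(x)=0$. Each subsequence in the support therefore occurs in exactly the same sequences as $(S,s)$. As $\alpha\ge2$, it equals $(S,s)$. So the coordinate vector of $(S,s)$ is the only minimal vector in its fiber.
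\end{proof}

\end{document}
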